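# Learning Weak Communicating Automata in Time Polynomial in Their Optimal Partial-Order Reduction, on Architectures of Bounded Tree-Width

Claude

*Autonomous unpublished manuscript*

***Abstract*—**We study how to infer communicating finite-state machines without control messages (weak CFMs) from scenarios. Let N be the number of configurations in a smallest partial-order reduction of the target. We give a learner whose number of queries is polynomial in N, the number of actions, and the length of counterexamples. If the communication architecture has bounded tree-width, its running time is polynomial as well. The degree does not depend on the number of processes, and the learner is given neither a reduction nor a channel bound. It asks membership queries about partial message sequence charts (MSCs), and its conjectures are decision procedures rather than automata.

We also prove a lower bound for each of these three restrictions. Under standard cryptographic assumptions, bounded tree-width characterizes the minor-closed classes of architectures that admit such a learner, and queries about complete MSCs do not suffice even on trees. Unless P = NP, the conjectures cannot be required to be deterministic weak CFMs.

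***Index Terms*—**Automata learning, message sequence charts, communicating automata, partial-order reduction, tree-width.

## I. INTRODUCTION

The designer of a distributed system can often judge individual scenarios long before she can write down a model. Active learning [2] turns such judgments into a model. Bollig, Katoen, Kern, and Leucker [1] brought it to asynchronous message passing. Their algorithm learns a finite automaton for the bounded linearizations of an MSC language and synthesizes a CFM from it.

This automaton suffers from state explosion. For deterministic machines with k processes and channel bound B, the bound on equivalence queries in [1] is (|A|·|Msg|+1)^(Bk²+k). Its authors therefore propose *partial-order learning*, which stores one representative of each class of equivalent words. They report large savings in memory, but observe that the time complexity does not improve in general.

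Verification suggests a more ambitious goal. A partial-order reduction keeps only enough configurations to run one linearization of every scenario, and it may be exponentially smaller than the state space. Can learning be as cheap, up to a polynomial, as the best such reduction?

There are three obstacles. Nearly optimal reductions are NP-hard to compute even for explicitly given concurrent programs [5]. A single scenario may have exponentially many cuts, so the learner cannot try them all. Finally, a process can be tested only through the other processes, which are themselves unknown.

We answer the question for weak CFMs, the implementation model of [4]. Our results are as follows.

1. On architectures of bounded tree-width, such as trees, rings, and client–server systems, learning takes time polynomial in the size of an optimal reduction, for any number of processes. The number of queries is polynomial in this size on every architecture (Theorem 1).
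2. The running time is polynomial on every architecture if desired scenarios are written in the order in which a fixed small reduction executes them (Theorem 2).
3. Without this help, and under cryptographic assumptions, there is no such learner for planar architectures. Bounded tree-width is thus the exact boundary for minor-closed classes (Theorem 3a and Corollary 1).

The tasks of the user differ from those in [1] in two respects.

(i) She classifies partial scenarios, in which processes may be unfinished and messages may be in transit. Theorem 3b shows, under a cryptographic assumption, that complete scenarios are not enough.

(ii) She is offered a *monitor*, a program that decides which scenarios can be executed. Theorem 4 shows that insisting on deterministic weak CFMs makes the problem NP-hard.

The learner never constructs a reduction. It tests its beliefs about one process by splicing an old scenario into a new one, and each splice relies on beliefs about the other processes. We allow this circular reasoning and take a greatest fixed point. When the conclusion is wrong, the earliest failure among all splices identifies one false belief.

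*Organization of this paper.* Section II introduces MSCs, weak CFMs, and reductions. Section III fixes the learning setup. Section IV presents the algorithm, and Section V proves the lower bounds. Sections VI and VII discuss related work and open questions.

## II. MSCS AND COMMUNICATING AUTOMATA

### A. Message Sequence Charts

An *architecture* is an undirected graph Γ on a set Proc of k ≥ 2 processes. Each edge {p,q} carries two unbounded FIFO channels, (p,q) and (q,p). Given a finite set Msg of messages, the set Act_p of actions of p consists of

- the sends !(p,q,μ) and the receives ?(p,q,μ), for neighbors q and μ ∈ Msg, and
- a termination action stop_p.

Let Act be the union of the sets Act_p. We write x↾p for the projection of a word x onto Act_p, and pref(L) for the set of prefixes of words in L.

A word is *proper* if, on every channel, the t-th receive is preceded by the t-th send and carries the same message. We write pend(x) for the channel contents left by a proper word x. A proper word is *complete* if it leaves all channels empty and every x↾p ends with stop_p.

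Two proper words are *equivalent*, written x ≈ y, if they have the same projections. An equivalence class is the set of linearizations of a *partial MSC*, and of an *MSC* if its words are complete.

Let i = (i_p) be a vector of natural numbers indexed by Proc. The word x[≤i] keeps the first i_p actions of each process p in x, or all of them if there are fewer. The word x[>i] consists of the remaining actions. Both retain the order of x.

**Definition 1 (Cut).** A *cut* of a proper word x is a vector i such that i_p ≤ |x↾p| for all p and x[≤i] is proper.

**Lemma 1.** *Let x be proper, and let i_p ≤ |x↾p| for all p.*

*a) The vector i is a cut iff x[≤i] has at most as many receives as sends on every channel. In particular, equivalent words have the same cuts.*

*b) If i is a cut and y is a proper word with pend(y) = pend(x[≤i]), then y·x[>i] is proper.*

*Proof:* On a given channel, x[≤i] keeps the first s sends and the first r receives, for some s and r. Every kept receive has its matching send kept iff r ≤ s. This proves a).

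For b), consider first x[≤i]·x[>i]. Sends and receives retain their numbers on each channel. A receive in the second factor has its send either in the first factor or earlier in the second. So this word is proper. Whether a continuation of a proper word y is proper depends on y only through pend(y). ∎

### B. Weak Communicating Finite-State Machines

**Definition 2 (Weak CFM [3], [4]).** A *weak CFM* A has, for each process p, a finite automaton over Act_p with one initial state. Final states are expressed by stop_p-transitions, which lead to a state without successors. The CFM is *deterministic* if all these automata are. Its size |A| is the total number of local states.

Let K_p be the prefix-closed set of words that the automaton of p can read. The set of *executions* of A is

Exec(A) = { x proper | x↾p ∈ K_p for all p }.

The *language* L(A) is the set of complete executions. We call A *deadlock-free* if Exec(A) = pref(L(A)).

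For a word u over Act_p, let [u] = { z | uz ∈ K_p }. This is the state reached on u by the minimal deterministic automaton for K_p. The *configuration* conf(x) of an execution x consists of the local states [x↾p] and the channel contents pend(x). The configuration *at a cut* i of x is conf(x[≤i]).

### C. Reductions and Checkpoints

**Definition 3 (Reduction, Checkpoint Set).** A set R of configurations is

- a *reduction* if every w ∈ L(A) is equivalent to a word all of whose prefixes have their configuration in R;
- a *checkpoint set* if, for all w ∈ L(A), p ∈ Proc, and 0 ≤ ℓ ≤ |w↾p|, some cut i of w with i_p = ℓ has its configuration in R.

We write N(A) for the least size of a checkpoint set.

By Lemma 1a), every reduction is a checkpoint set. We prove the main upper bound in terms of N(A), and the lower bounds for machines with small reductions. Both therefore hold for either parameter.

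We consider only targets with finite N(A). They include all existentially bounded weak CFMs, since the configurations that respect the channel bound form a reduction.

**Example 1.** A server works in rounds. In each round it sends a bit to each of r workers in turn, and each worker forwards the bit to its own logger. After some round, the server distributes an end marker in the same way, and all processes stop. The architecture is a tree, and the channels are not universally bounded. An automaton for the 1-bounded linearizations needs at least 2^r states, because all bits of a round may be pending together. Delivering every bit to its logger before the next one is sent gives a reduction of size O(r).

## III. THE LEARNING SETUP

The learner knows Γ and Msg. It knows neither A nor a bound on |A|, N(A), or the channel contents.

**Definition 4 (Monitor).** A *monitor* is a decision procedure for a set H of proper words. It is *correct* for A if

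pref(L(A)) ⊆ H ⊆ Exec(A).

The complete words accepted by a correct monitor are exactly those of L(A). If A is deadlock-free, a correct monitor accepts exactly Exec(A).

The teacher answers two kinds of queries.

- A *membership query* asks whether a proper word belongs to Exec(A). The answer depends only on its partial MSC. For a deadlock-free target, the query asks whether the scenario can be extended to a desired one.
- An *equivalence query* asks whether a monitor H is correct. If it is not, the teacher returns a counterexample of her choice. A *positive* counterexample is a word of L(A) that has a prefix outside H. A *negative* one is a word of H \ Exec(A).

Throughout, m is the maximum of k and the lengths of the counterexamples received.

**Definition 5 (Efficient Learner).** A learner is *efficient* on a class of architectures if it finds a correct monitor in time polynomial in |Act|, |A|, N(A), and m, and its conjectures run in time polynomial in these parameters and the length of their input. One polynomial must serve the whole class.

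## IV. PARTIAL-ORDER LEARNING BY SPLICING

The learner keeps the set S ⊆ L(A) of positive counterexamples, which we call *samples*. Let U_p be the set of prefixes of the words w↾p with w ∈ S. Note that U_p ⊆ K_p.

A *link* is a triple (u,a,u′) with u,u′ ∈ U_p and a ∈ Act_p, for some p. It is *true* if [ua] = [u′]. The learner also keeps a set D of links that it has proved false. The pair (S,D) determines a monitor, which we now describe for a proper input word x.

**Definition 6 (Cell, Splice).** A *cell* is a triple (p,u,ℓ) with u ∈ U_p and 0 ≤ ℓ ≤ |x↾p|. A *splice* is a triple (w,j,i), where w ∈ S, j is a cut of w, and i is a vector with i_p ≤ |x↾p| for all p, such that

w[≤j]·x[>i] is proper.

The *cells of the splice* are the k cells (p, w[≤j]↾p, i_p).

A cell stands for a local experiment: replace the first ℓ actions of p in x by u. A splice combines one such experiment per process into a word that can be shown to the teacher.

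**Definition 7 (Self-Supporting Set).** A set C of cells is *self-supporting* if every (p,u,ℓ) ∈ C satisfies two conditions.

- (S1) It is a cell of a splice all of whose cells are in C.
- (S2) If ℓ < |x↾p| and a is action number ℓ+1 of x↾p, then C contains a cell (p,u′,ℓ+1) with (u,a,u′) ∉ D.

Unions of self-supporting sets are self-supporting, so there is a greatest one. The monitor H(S,D) accepts x iff this set contains (p,ε,0) for every p. Table I gives the learner. The positions t(c) are defined in the proof of Lemma 4.

**TABLE I. The learning algorithm**

```
 1  S := ∅; D := ∅
 2  while the equivalence query for H(S,D) fails do
 3     if the counterexample x is positive then
 4        S := S ∪ {x}
 5     else
 6        C := the greatest self-supporting set for x
 7        for each c ∈ C do
 8           choose a splice for c as in (S1)
 9           find its first failure t(c) by membership queries
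10        τ := min { t(c) | c ∈ C }
11        p := the process of action number τ of x
12        choose c = (p,u,ℓ) ∈ C with t(c) = τ and ℓ maximal
13        add to D a link that (S2) provides for c
14  return H(S,D)
```

We first show how to evaluate the monitor. Let d be the tree-width of Γ.

**Lemma 2.** *The greatest self-supporting set for x, and a splice as in (S1) for each of its cells, can be computed in time (|S|+|Act|)^O(1) · (m+|x|)^O(d+1).*

*Proof:* There are at most (|S|m+k)(|x|+1) cells. Start with all of them, and delete cells that violate (S1) or (S2) until no violation remains. No cell of a self-supporting set is ever deleted, so the result is the greatest such set. Condition (S2) is checked directly.

To check (S1) for a cell c, try each w ∈ S and solve the following constraint problem. Each process q is a variable whose value is a pair (j_q,i_q). Unary constraints require the resulting cell to be in the current set, and to equal c if q is the process of c. For each channel, a further constraint requires w[≤j]·x[>i] to be proper on that channel. These constraints also make j a cut, since prefixes of proper words are proper.

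The subword formed by the actions of a channel (q,r) depends only on the values of q and r. Hence the constraint graph is a subgraph of Γ. The domains have size at most (m+1)(|x|+1). A tree decomposition of width d can be found in time k^O(d+1) [17], and dynamic programming over it solves the problem within the stated bound [16]. ∎

The next two lemmas show that every counterexample yields progress.

**Lemma 3.** *Let R be a checkpoint set, let S be nonempty, and let D contain only false links. Let v ∈ L(A). If every element of R that occurs at a cut of v also occurs at a cut of a sample, then H(S,D) accepts every prefix of v.*

*Proof:* Let x be a prefix of v. Suppose that a cut j of a sample w and a cut h of v have the same configuration. Put i_p = min(h_p, |x↾p|) for all p. The word w[≤j]·v[>h] is proper by Lemma 1b), and w[≤j]·x[>i] is a prefix of it. So (w,j,i) is a splice. Call the splices obtained in this way *faithful*, and let C be the set of all their cells.

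Condition (S1) holds by construction. Taking j = h = 0 shows that C contains every (p,ε,0).

For (S2), let (p,u,ℓ) come from a faithful splice as above, with ℓ < |x↾p|. Then h_p = ℓ, so [u] is the state of p after ℓ actions of v↾p. Let a be the next action of p. By Definition 3, v has a cut h′ with h′_p = ℓ+1 whose configuration is in R. By assumption, this configuration occurs at a cut of a sample. The resulting faithful splice has a cell (p,u′,ℓ+1) with [u′] = [ua]. The link (u,a,u′) is true and hence not in D. ∎

**Lemma 4.** *If x is a negative counterexample to H(S,D), then lines 6–13 find a false link outside D. They use O(|S|m² log m) membership queries, each of length at most 2m.*

*Proof:* For a cell (p,u,ℓ), append to u, one at a time, the actions of x↾p after the ℓ-th. Initially the word is in K_p. If it ever leaves K_p, we say that the cell *fails at* the position in x of the action that first takes it out.

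Consider the splice (w,j,i) chosen for c ∈ C. All prefixes of w[≤j]·x[>i] are proper, and w[≤j] is an execution. Hence this word has a prefix outside Exec(A) iff some cell of the splice fails. The shortest such prefix ends at the earliest position of x at which one of these cells fails. Let t(c) be that position, or ∞ if there is none. Since Exec(A) is prefix-closed, binary search finds t(c) with O(log m) queries. There are O(|S|m²) cells.

As x is proper but not an execution, some cell (q,ε,0) fails. It belongs to C, so τ is finite. Every cell of C lies in its own chosen splice, and all cells of the chosen splices lie in C. Therefore *τ is the earliest position at which any cell of C fails.*

Let position τ carry action number n of process p. Only cells of p can fail at τ, and a splice has exactly one cell of p. Consequently, a cell c ∈ C of p fails at τ iff t(c) = τ.

Line 12 thus selects a cell (p,u,ℓ) that fails at τ, with ℓ maximal. In particular, ℓ < n. Condition (S2) gives a cell (p,u′,ℓ+1) ∈ C with (u,a,u′) ∉ D. This cell does not fail before τ, by minimality of τ. It does not fail at τ, by maximality of ℓ.

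Let z consist of actions ℓ+2,…,n of x↾p; it is empty if n = ℓ+1. Then uaz ∉ K_p and u′z ∈ K_p. So the link (u,a,u′) is false. ∎

We can now prove the main result.

**Theorem 1.** *Let A be a weak CFM with finite N = N(A), on an architecture of tree-width d. The algorithm of Table I returns a correct monitor after at most*

*N + |Act|(Nm+1)² + 1*

*equivalence queries and O(|Act|·N³m⁴ log m) membership queries. Its running time is (N+|Act|)^O(1) · m^O(d+1). Each conjecture decides a word x in time (N+|Act|)^O(1) · (m+|x|)^O(d+1).*

*Proof:* Fix a checkpoint set R of size N. By Lemma 4, D contains only false links at all times.

Every positive counterexample has a cut whose configuration lies in R and occurs at no cut of an earlier sample. For the first one this follows from Definition 3, and for the others from Lemma 3. Hence |S| ≤ N and |U_p| ≤ Nm+1.

The sets U_p only grow, so at most |Act|(Nm+1)² links ever exist. Each negative counterexample adds a new one to D. This bounds the number of equivalence queries, and the loop ends only with a correct monitor. The remaining bounds follow from Lemmas 2 and 4. ∎

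*A note on the interface.* The user need not see linearizations. To make every conjecture closed under ≈, first replace its input by the lexicographically least equivalent word. A counterexample to this monitor is equivalent to one for H(S,D). Moreover, if the teacher checks only complete words, the same bounds hold and the result decides L(A) exactly.

A correct monitor for a deadlock-free target also gives a distributed implementation. Let every message carry its causal past. A process performs an action only if the monitor accepts the causal past of that action, including the action itself. This allows exactly the executions of A, although it needs unbounded memory.

The tree-width enters only through Lemma 2. It becomes irrelevant if samples arrive in a good order, for instance as logs of a scheduler that visits few configurations.

**Theorem 2.** *Let R be a finite reduction of a weak CFM A, unknown to the learner. Suppose that the teacher presents each positive counterexample as an equivalent word all of whose prefixes have their configuration in R. Then, on every architecture, a correct monitor can be learned in time polynomial in |R|, |Act|, and m. The conjectures run in time polynomial in these parameters and their input length.*

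*Proof:* We admit fewer splices. First, y = w[≤j] must be a prefix of w as presented.

Second, consider a channel on which y leaves b messages. Let x have s* sends and r* receives on it, and let x[≤i] have s sends and r receives. We require that

- s ≥ min(r+b, s*), with equality if r < r*, and
- receives number r+1,…,min(r+b, r*) of x carry the first messages left by y, in order.

These conditions make y·x[>i] proper on the channel. Indeed, the first b remaining receives are served by y. If there are more, then s = r+b, and each of them is served by its own send in x.

Faithful splices satisfy both conditions. If v[≤h] has r̂ receives on the channel, then it has r̂+b sends, so r = min(r̂, r*) and s = min(r̂+b, s*). This gives the first condition, and equality of the channel contents gives the second.

The proof of Lemma 3 now goes through with prefixes of the presented words in place of checkpoint cuts. Every positive counterexample therefore has a prefix whose configuration occurs at no prefix of an earlier sample. So |S| ≤ |R|. Lemma 4 is unaffected.

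It remains to check (S1). Enumerate the prefixes y of the samples, which leaves only the vector i unknown. The second condition above is unary. The first is closed under componentwise minimum, because s and r are monotone in i and min(r+b, s*) is monotone in r. Constraint problems whose relations are closed under minimum are solvable in polynomial time [18]: enforce arc consistency and take the least remaining values. ∎

## V. LIMITS OF PARTIAL-ORDER LEARNING

We use two standard assumptions.

- **(PRF)** There is a pseudorandom family of functions F_κ : {0,1}^λ → {0,1}, each computed by a branching program of size polynomial in λ. This follows, for example, from the decisional Diffie–Hellman assumption [19].
- **(OWF)** There is an injective one-way function.

In our hard instances, a central process reads λ stored bits again and again and evaluates F_κ. Storing the bits seems to require 2^λ configurations. We arrange, however, that the runs for the two values of a bit cross in a hidden configuration. A scheduler that knows the crossing can park each storage unit there, so a small reduction exists. A learner that cannot find the crossing cannot change a stored bit.

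### A. Joint Moves

It is convenient to work with synchronous steps. In a *network*, each process is a deterministic finite automaton over *moves*. A move has at least two participants, which induce a connected subgraph of Γ and take the move together. A *run* is a sequence of moves whose projection to each process can be read by that process. It is *accepting* if all processes end in final states.

To translate a network into a weak CFM, fix for each move γ a closed walk that visits exactly its participants. Traverse it twice, obtaining p_0,…,p_{2h}. Let ⟨γ⟩ be the word in which, for t = 1,…,2h, process p_{t−1} sends the message (γ,t) and p_t receives it. Replace each γ-transition of p by a path labeled ⟨γ⟩↾p, and allow stop_p in final states. For a sequence ρ of moves, ⟨ρ⟩ denotes the concatenation of their words, followed by all stop actions in a fixed order.

**Lemma 5.** *From an execution x of this CFM one can compute in polynomial time, without knowing the local automata, a run that contains all moves whose path some process has finished in x. The language of the CFM consists of the words equivalent to ⟨ρ⟩ for an accepting run ρ.*

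*Proof:* Call the receive of (γ,h) a *midpoint* of γ, and list the moves in the order of their midpoints in x.

By the FIFO property, the n-th receive of (γ,t) matches its n-th send. Thus the n-th γ-paths of the participants form one causal chain. As the walk is traversed twice, the n-th midpoint can occur only after every participant has begun this path, and no participant finishes the path before that midpoint.

A process performs its paths one after another. The midpoints that concern p therefore occur in the order of its paths. They cover all its finished paths and at most the current one. So the list is a run. If x is complete, the list is an accepting run ρ with x ≈ ⟨ρ⟩. Conversely, ⟨ρ⟩ is a complete execution for every accepting run ρ. ∎

### B. Switches

**Definition 8 (Switch).** A *switch* is a network with global states α_0, α_1, σ, ω_0, ω_1 and, for b ∈ {0,1}, runs π_b from α_b to σ and π′_b from σ to ω_b. For all b,c ∈ {0,1}, every run from α_b to ω_c must have the same projections as π_b π′_c. Such a run is *straight* if b = c and *crossing* otherwise.

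A *formula* is a set of clauses, each a nonempty list of distinct variables. A *solution* makes exactly one variable of each clause true. The formula is *planar* if its variable–clause incidence graph is.

**Lemma 6.** *From a planar formula with exactly one solution, one can construct in polynomial time a planar network, states α_b and ω_b, and a straight run for each b, such that the network is a switch with π_b and π′_b of polynomial length. The solution can be read off any crossing run.*

*Proof:* For every original variable v, add a fresh variable v′ and the clause (v′,v). The formula stays planar and has exactly one solution.

Subdivide every edge of the incidence graph, and take the vertices as processes. Variable and clause processes have one state. Each subdividing process represents an occurrence of a variable in a clause and holds a bit. There are two kinds of moves.

- The move raise(v) involves v and its occurrences, and changes all of them from 0 to 1.
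- The move shift(C,t), for 1 ≤ t < |C|, involves C and its occurrences. It requires occurrence t to hold the only 1 of C, and passes this 1 to occurrence t+1.

In α_0 all bits are 0, and in ω_0 all are 1. In α_1 exactly the first occurrence of each clause holds 1, and in ω_1 exactly the last. In σ, each occurrence holds its value in the solution.

The run π_0 raises the true variables, and π′_0 raises the false ones. The run π_1 shifts the 1 of each clause to its true variable, and π′_1 shifts it on to the end. Straight runs can be written without the solution: raise all variables, or perform all shifts clause by clause.

Consider any run from α_b to ω_c, and let z_v count its moves raise(v). Shifts preserve the number of ones in a clause. So the sum z(C) of z_v over v ∈ C equals the number of ones that C gains. The last occurrence of a clause never returns to 0, so the added clauses give z_v ≤ 1 for every original v.

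- *b = c = 1.* Here z = 0, and the shifts in each clause are forced.
- *b = c = 0.* Here z(C) = |C|. The original clauses give z_v = 1 for original v, and the added clauses then give z_{v′} = 1. A shift increases the sum of the positions of the ones in its clause. The raises already account for the final value of this sum, so there are no shifts.
- *b = 0, c = 1.* Here z(C) = 1, so z is the solution. Each clause has one raise, followed by forced shifts.
- *b = 1, c = 0.* Here z(C) = |C|−1. The added clauses give z_v + z_{v′} = 1, so z is Boolean and 1−z is the solution. A clause can shift only before its first raise. Its shifts must leave the 1 at the only occurrence that is never raised.

In all cases the projections are those of π_b π′_c. In the last two cases, z reveals the solution. ∎

We need formulas whose solution is hard to find. Let f be an injective one-way function, and let f(s) be given. Take a circuit for f with AND gates, NOT gates, and explicit fan-out, in which the two inputs of each AND gate are distinct. Make it planar by the usual crossover circuits [20]. Use one variable for each signal. Express o = ¬u by the clause (u,o), and o = u ∧ v by

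(u,g₁,g₃), (v,g₂,g₃), (o,g₁,g₂,g₃),

with fresh variables g₁,g₂,g₃. Each of the four assignments to u,v extends to exactly one solution of these three clauses, and it has o = u ∧ v. Their incidence graph has a plane drawing with u, v, and o on the outer face. Finally, force the outputs to f(s) by unit clauses, after a negation where necessary. The result is a planar formula with exactly one solution, and this solution contains s.

### C. Architectures and Partial Scenarios

**Theorem 3.** *The following statements hold even for randomized learners that succeed with probability 2/3, and even if correctness is required only on complete words.*

*a) Under (PRF) and (OWF), no learner is efficient on planar architectures.*

*b) Under (PRF), no learner whose membership queries are all complete words is efficient on trees.*

*Proof:* We begin with the construction common to both parts.

*The target.* Let n ≥ 2 bound the size of the branching programs. There is a complete deterministic automaton B of polynomial size that accepts ξⁿ iff F_κ(ξ) = 1, for all ξ ∈ {0,1}^λ. It stores the input position and a node of the program, and advances whenever it reads the variable that the node tests.

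Take λ copies of a switch and a new process, the *center*. Join the center to one vertex in each connected component of each copy. For r ≤ n, j ≤ λ, and b ∈ {0,1}, add a move read(r,j,b) that involves the center and all processes of copy j. It takes each process of that copy from its state in ω_b to its state in α_b. For r = 1 it starts from a fresh initial state instead, and for r = n it ends in a fresh final state. The center performs one read for each (r,j), in lexicographic order, and feeds the bits to B. It is in a final state iff it has done all reads and B accepts. Let A be the resulting deterministic weak CFM.

*A small reduction.* By Definition 8 and Lemma 5, L(A) has exactly one MSC for each sequence of nλ bits accepted by B. This MSC can be scheduled as a sequence of blocks

π′_b · read(r,j,b) · π_b,

one for each (r,j), executed in copy j. The first factor is omitted if r = 1 and the last if r = n. During a block, every other copy is in σ, in its initial state, or in its final state, as determined by (r,j). A configuration is thus determined by (r,j,b), the state of B, and the position in the block. Together with the final stop actions, this gives a reduction of size polynomial in λ.

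Let w_ξ be the complete word that reads ξⁿ and uses fixed straight runs between the reads. Then w_ξ ∈ L(A) iff F_κ(ξ) = 1.

*The distinguisher.* Suppose that there is an efficient learner. With counterexamples of the form w_ξ, its running time and the time to evaluate its conjectures on such words are bounded by a polynomial T(λ).

Given an oracle O, we run the learner within these bounds and treat its output as a last conjecture. For each conjecture H, we draw λ uniformly random strings ξ and compare H(w_ξ) with O(ξ). On a mismatch, we return w_ξ as a counterexample. If there is no mismatch, we halt and accept. If the simulation ends in any other way, we reject.

Let O be a random function. Except with negligible probability, the drawn strings are distinct and have not been queried before. Each conjecture then passes with probability 2^(−λ), so we accept with negligible probability.

Now let O = F_κ. All our counterexamples are valid, and a correct conjecture always passes. If we can answer all membership queries correctly except with negligible probability, then we accept with probability at least 2/3 − o(1). This contradicts (PRF). It remains to answer the membership queries.

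*a)* Use the switch of Lemma 6 for the formula obtained from f(s), with s random. The architecture is planar. It can be computed from f(s), as can Msg and the words w_ξ.

Let A° be like A, except that the center ignores B and may stop after any sequence of nλ reads. It too can be computed from f(s). Given a query x, answer no if x ∉ Exec(A°). Otherwise, answer yes if the center has not stopped. If it has stopped after reading a sequence ξⁿ, answer O(ξ). These answers are correct.

In the remaining case, two consecutive reads of some copy differ, and we abort. Lemma 5, applied to A°, then yields a crossing run, and Lemma 6 yields s. The whole simulation can be performed by an algorithm that receives f(s) and chooses κ itself. By (OWF), it aborts with negligible probability.

*b)* Choose a ∈ {1,2}^λ at random. For each t ≤ λ, the switch has a process o_t and an adjacent partner with one state. For b ∈ {0,1} and e ∈ {1,2,3}, their joint move (t,b,e) takes o_t from state (b,e−1) to (b,e). Identify the states (0,a_t) and (1,a_t) of o_t.

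In α_b every o_t is in (b,0), in ω_b it is in (b,3), and in σ it is in the identified state. This is a switch, and every crossing run determines a. The architecture of A is a tree. Neither it, nor Msg, nor the words w_ξ depend on a.

Answer a complete query by O(ξ) if it is equivalent to some w_ξ, and by no otherwise. The simulated interaction is then independent of a. An answer is wrong only if the query belongs to L(A) and its run contains a crossing. A given word has this property for at most one value of a. So some answer is wrong with probability at most T(λ)·2^(−λ). ∎

**Corollary 1.** *Assume (PRF) and (OWF). A minor-closed class of architectures admits an efficient learner for weak CFMs iff it has bounded tree-width.*

*Proof:* Theorem 1 gives one direction. A minor-closed class of unbounded tree-width contains every planar graph [21], so Theorem 3a) gives the other. ∎

The dependence on N(A) cannot be dropped either. Replace the switch by a single process without moves, with α_b = ω_b = b. The architecture becomes a star, and the simulation of part a) never aborts. Under (PRF), no learner is thus polynomial in |Act|, |A|, and m alone, even on stars.

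### D. The Form of the Conjectures

A weak CFM A′ can be used as a conjecture by taking the monitor Exec(A′).

**Theorem 4.** *Unless P = NP, there is no deterministic efficient learner whose conjectures and output are deterministic weak CFMs. This holds even for deadlock-free targets on a path of three processes.*

*Proof:* Let G = (V,E) have ν vertices, none of them isolated, and chromatic number χ. Fix a constant t and an optimal coloring. The processes form a path o–q–p.

Process q sends an index i ≤ t to o. It then sends vertices v₁,…,v_t to p, followed by a pair (i,e), where e is an edge containing v_i. It needs to remember only i and v_i. Process p stores the colors of the t vertices. On receiving (i,e), it returns the endpoint of e that has the i-th stored color. Process q accepts any reply, and each process stops when it is done.

In every execution, the reply is v_i. Hence the machine is deadlock-free, and Exec(A) does not depend on the coloring. Executions have length at most 2t+9.

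Process q has O(ν) states, p has O(χ^t+ν) states, and there are O(ν²) messages. Delivering each message at once gives a reduction of size O(ν⁴χ^t). An efficient learner thus runs in time O((ν⁴χ^t)^c), for some integer c ≥ 1 independent of t.

We can simulate the teacher in time polynomial in ν. For an equivalence query, we compare the two prefix-closed sets of executions on all words of length at most 2t+10, and complete a missing execution if necessary. So we obtain in polynomial time a deterministic weak CFM A′ with Exec(A′) = Exec(A). Its process p has s = O((ν⁴χ^t)^c) states.

Partition V^t by the state that p reaches in A′ after receiving a tuple. Suppose that tuples v and v′ lie in the same class and that e = {v_i,v′_i} is an edge. Then A′ can reply v′_i after v and (i,e), which A cannot. Hence every projection of a class to one coordinate is an independent set.

For nonempty U ⊆ V, some class contains at least |U|^t/s tuples of U^t. One projection of these tuples is an independent subset of U of size at least |U|/s^(1/t). Removing such sets repeatedly colors G with at most s^(1/t)·ln ν + 1 colors. For t = 16c, this is O(ν^(1/4) χ^c log ν).

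If χ ≤ ν^(1/(4c)), we thus use O(ν^(1/2) log ν) colors. Otherwise, even ν colors are within a factor ν^(1−1/(4c)) of χ. For large ν, we therefore approximate χ within this factor in polynomial time. But for every ε > 0, approximation within ν^(1−ε) is NP-hard [22]. ∎

## VI. RELATED WORK

*Learning distributed models*

The closest work is [1]. It also covers control messages, and it produces CFMs. Its cost is governed by an automaton for all bounded linearizations, which can be exponentially larger than N(A) (Example 1). Queries about partial scenarios appear, for synchronous models, in the work of Damas et al. [11].

Muscholl and Walukiewicz [6] learn sound deterministic negotiations with polynomially many queries in the size of the negotiation, using a canonical form specific to that model. Compositional learners exist for components that do not synchronize [9] and for synchronous products [7], [8]. For the latter, correctness and termination are proved, and large savings are observed in experiments. Fujinami et al. [10] assume that components can be queried directly. We know of no earlier learner that is polynomial in an unknown optimal reduction when the number of processes is part of the input.

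Herbreteau, Larroze-Jardiné, and Walukiewicz [5] show that constructing a reduction polynomially close to the optimum is NP-hard. Theorem 1 avoids that task, since the reduction occurs only in the analysis.

*Origins of the techniques*

Taking candidate states from positive examples and deleting wrong transitions on negative ones goes back at least to Ishizaka [13] and Yokomori [14]. Comparing the replacement of two neighboring prefixes of a counterexample is due to Rivest and Schapire [12]. Recording only proven differences is also the principle of the L# algorithm [15]. What we add is the self-supporting set, which makes all the required local experiments available together, and the earliest-failure argument of Lemma 4.

Evaluating a program on repeated copies of its input is an idea of Pitt and Warmuth [23]. Angluin and Kharitonov [24] used consistency checks on the copies to defeat membership queries. Our switches reconcile such checks with a small reduction. The amplification in Theorem 4 uses the graph product studied by Linial and Vazirani [25].

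## VII. CONCLUSION

On architectures of bounded tree-width, a monitor for a weak CFM can be learned from partial scenarios in time polynomial in the size of an optimal partial-order reduction, whatever the number of processes. Under (PRF) and (OWF), this extends to no other minor-closed class. Theorems 2 and 3 locate the difficulty: the order in which a scenario was executed, which its MSC discards, can be computationally infeasible to recover.

Three questions remain open. The machines in Theorem 3 have deadlocks, so deadlock-free targets might be efficiently learnable on all architectures. Theorem 4 does not exclude conjectures made of nondeterministic local automata. Finally, Lemma 4 attributes a failure to a single process, and we do not know how to do this when control messages are hidden.
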